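# Subspace Inference for Latent Space Networks with Many Layers: Sharp Threshold and Edge Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multilayer latent space network, $m$ layers on $n$ vertices share one set of latent positions, and each layer has its own interaction matrix and degree effects. Xie and Huang (2026) proved that the maximum likelihood estimator of the vertex parameters is asymptotically normal with the oracle variance when $m^{12}(\log n)^4=o(n)$. They conjectured that inference requires $m$ to grow slowly. We prove the same limit when $m=o(n)$, under weaker assumptions on the parameters, and show by a logistic example that this condition is necessary. For smooth edge likelihoods, a jackknife of order $k$ over random edge partitions attains the limit when $m=o(n^{2k-1})$, so efficient inference is possible at every polynomial growth rate. For the interaction matrices we obtain a Gaussian approximation that holds jointly over polynomially many layers, and a test of homogeneity across all of them.

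## 1 Introduction

Imaging cohorts and archives of interaction records can contain more networks than vertices. Pooling these networks should place the vertices in a common latent space far more accurately than a single network can. Each added network also brings new nuisance parameters, and it is not evident how many can be added before the usual confidence sets fail.

Let the edges $A_{ij}^{(t)}$, $1\le i<j\le n$, $t\in[m]$, be independent with densities $p(\cdot\,;\theta_{ij}^{(t)})$, where
$$\theta_{ij}^{(t)}=\alpha_i^{(t)}+\alpha_j^{(t)}+x_i^{\mathsf T}R^{(t)}x_j. \tag{1.1}$$
The positions $x_i\in\mathbb R^d$ are common to the layers, the interaction matrices $R^{(t)}$ are symmetric, and the $mn$ degree effects $\alpha_i^{(t)}$ are unrestricted. Xie and Huang (2026), cited below as XH, derived limit laws for the maximum likelihood estimator (MLE) in this model. They left open both the sharp growth condition on $m$ and simultaneous inference over a growing number of layers. Their Remark 2 conjectures that slow growth is unavoidable.

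There are two obstacles to large $m$. Every position is coupled with $m$ degree effects, so generic matrix norm bounds lose a power of $m$ at each use. In addition, the second-order error of an estimated position is of order $n^{-1}$, which exceeds the standard error $(mn)^{-1/2}$ once $m\gg n$. We remove the first obstacle with a stability bound for the likelihood equations whose constant is free of $m$. We handle the second with an expansion of arbitrary order in which means and fluctuations are bounded separately. The resulting conditions are as follows.

| Limit theorem | XH | This article |
|---|---|---|
| Vertex parameters, MLE | $m^{12}(\log n)^4=o(n)$ | $m=o(n)$, and this is sharp |
| Vertex parameters, other estimator | $m^2(\log n)^2=o(n)$ (one-step) | $m=o(n^{2k-1})$ (jackknife of any fixed order $k$) |
| Interaction matrices, MLE | $m^{13}(\log n)^9=o(n)$, finitely many layers at a time | any polynomial $m$, all layers jointly |

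The first and third rows need no more smoothness than XH assume. The second needs $2k+1$ derivatives of the edge log-likelihood.

Several other works are close to ours. Zhang, Xue and Zhu (2020) studied estimation in the logistic version of (1.1), and Tian, Sun and He (2026) proved limit laws for one layer. For Poisson edges and $R^{(t)}=I_d$, He et al. (2025) obtained error bounds that are optimal up to logarithms when $m=O(n)$, and related this restriction to the classical quarter-rate requirement. Liu, Xu and Zhang (2026) proved limit laws for an unfolding estimator, assuming that the matrix of degree effects has fixed rank. With unrestricted degree effects, the conditions of XH are the weakest we know for a limit law in (1.1).

The threshold $m\asymp n$ is the counterpart of a familiar one for panel data (Neyman and Scott, 1948; Hahn and Newey, 2004; Fernández-Val and Weidner, 2016). Czarnowske and Stammann (2025) treat regression coefficients in network panels of proportional dimensions, and find that Poisson and least squares fits are exceptional, as we do. Our jackknife uses the extrapolation principle of Schucany, Gray and Owen (1971), developed for panels by Dhaene and Jochmans (2015) and Higgins (2026). For single networks, Hughes (2022) partitions edges and Li, Shi and Zheng (2024) use random network splits to remove the leading bias. Higher-order orthogonalization (Bonhomme, Jochmans and Weidner, 2024) is another route to bias reduction. Our target differs from theirs in having growing dimension and entering the likelihood nonconcavely.

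Section 2 gives the assumptions, Section 3 the local geometry, and Section 4 the results. Section 5 discusses what remains open. All proofs are in the Supplementary Material.

Constants $c,C>0$ do not depend on $m$, $n$ or running indices, and $n$ is always large. We write $\operatorname{ave}$ for an arithmetic mean. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or the largest absolute row sum of a matrix. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-a})$ for every $a$. We write $Y=\widetilde O_p(\epsilon_n)$ if for every $a$ there is a $C$ with $\mathbb P(\|Y\|>C\epsilon_n)=O(n^{-a})$. We write $Y=O_L(\epsilon_n)$ if $\|Y\|_{L^p}\le C_p\epsilon_n$ for every finite $p$, uniformly over indices. The maximum of polynomially many such variables is $\widetilde O_p(n^\eta\epsilon_n)$ for every $\eta>0$. For variables with polynomially bounded moments, a polynomial $O_L$ bound need only be checked on an event that holds w.h.p.

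## 2 Multilayer latent space network with many layers

Fix $d$. Write $X=[x_1,\dots,x_n]^{\mathsf T}$ and $\alpha_i=(\alpha_i^{(t)})_{t\in[m]}$, and let $\psi$ collect $(\alpha^{(t)},\operatorname{vech}R^{(t)})_{t\in[m]}$ and $X$. A subscript $0$ marks true values. Let $\mathcal E$ be the set of edges $e=(t,\{i,j\})$, and put $\ell(\theta;x)=\log p(x;\theta)$ and $\ell_e(\theta)=\ell(\theta;A_e)$. Derivatives $\ell_e',\ell_e'',\dots$ without an argument are evaluated at $\theta_{0e}$.

**Assumption 1 (Edge distributions).** The support of $p(\cdot\,;\theta)$ is free of $\theta$, and $\ell(\cdot\,;x)$ is three times continuously differentiable. On each compact set of $\theta$, uniformly in $x$, $-\ell''$ lies between two positive constants and $\ell'''$ is bounded. Also, $\mathbb E_\theta(\ell')^2=-\mathbb E_\theta\ell''$.

**Assumption 2 (Parameters).** For fixed positive constants $C_1,C_2,c_2,\sigma,K$:

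1. $\|X_0\|_{2\to\infty}\le C_1$, $|\alpha_{0i}^{(t)}|\le C_1$, $X_0^{\mathsf T}1_n=0$ and $X_0^{\mathsf T}X_0=nI_d$;
2. $\|R_0^{(t)}\|_2\le C_2$ and $m^{-1}\sum_t(R_0^{(t)})^2\succeq c_2^2I_d$;
3. $\mathbb E\ell_e'=0$ and $\|\ell_e'\|_{\psi_1}\le\sigma$;
4. $m\le n^K$.

**Assumption 3($s$) (Smoothness of order $s$).** The function $\ell(\cdot\,;x)$ is $s$ times continuously differentiable. Its derivatives of orders $3,\dots,s$ are bounded on compact sets, uniformly in $x$.

*Remark 1.* Assumption 1 is that of XH and contains Assumption 3(3). Their result on interaction matrices uses Assumption 3(4). They require the eigenvalues of every $R_0^{(t)}$ to be bounded away from zero, whereas Assumption 2 allows singular layers. Logistic, probit, Poisson and Gaussian edges satisfy Assumption 3($s$) for every $s$.

## 3 Local coordinates and information geometry

Write a perturbation of $\psi_0$ as $\delta=((a^{(t)},\operatorname{vech}S^{(t)})_t,V)$, and let $v_i$ be the rows of $V$. Let $\mathbb T=\{\delta:V^{\mathsf T}[1_n,X_0]=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathbb T$. For $\delta\in\mathbb T$, put $\Xi=V^{\mathsf T}V/n$ and define $\psi(\delta)$ by
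$$\alpha^{(t)}=\alpha_0^{(t)}+a^{(t)},\quad R^{(t)}=(I+\Xi)^{1/2}(R_0^{(t)}+S^{(t)})(I+\Xi)^{1/2},\quad X=(X_0+V)(I+\Xi)^{-1/2}. \tag{3.1}$$
This is the Cayley chart of XH, modified so that the normalizing factors cancel in (1.1). Thus $\psi(\delta)$ and $\psi_0+\delta$ have the same edge parameters $\theta_e(\delta)$, which are cubic polynomials in $\delta$. We write $\nabla\theta_e$ and $\nabla^2\theta_e$ for their derivatives at zero.

The parameter $\theta_e$ depends on a set $B_e$ of boundedly many coordinates. For a coordinate $b$, let $\mathcal E_b=\{e:b\in B_e\}$ and $N_b=|\mathcal E_b|$. Then $N_b$ equals $n-1$, $\binom n2$ or $m(n-1)$ for a coordinate of $a$, $S$ or $V$, respectively. Set
$$\Lambda=\operatorname{diag}(N_b^{-1}),\quad \|\delta\|_\sharp^2=\sum_bN_b\delta_b^2,\quad w_e=-\mathbb E\ell_e'',\quad G=\sum_ew_e\nabla\theta_e\nabla\theta_e^{\mathsf T}.$$
Note that $\Pi$ commutes with $\Lambda$ and that $\|\Pi\|_\infty\le C$. Let $\Gamma$ be the Moore–Penrose inverse of $\Pi G\Pi$, and let $H=\Gamma\Lambda^{-1}$. Finally, let $\lambda_t(b)=1$ if $b$ is a coordinate of $(a^{(t)},S^{(t)})$, and $\lambda_t(b)=1/m$ otherwise.

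**Proposition 3.1.** *Suppose Assumptions 1–2 hold.*

*(i) Every $y$ satisfies $y^{\mathsf T}Gy\le C\|y\|_\sharp^2$. If $y\in\mathbb T$, or if $y$ is supported on the coordinates $((a_i^{(t)})_t,v_i)$ of one vertex, then $y^{\mathsf T}Gy\ge c\|y\|_\sharp^2$.*

*(ii) We have $\|H\|_\infty\le C$, and $\sum_{b'}|H_{bb'}|\lambda_t(b')\le C\lambda_t(b)$ for all $t$ and $b$.*

Part (i) adapts Proposition 3.1 of XH. It shows that $Hf$ is the unique $y\in\mathbb T$ with $\Pi\Lambda Gy=\Pi f$. Part (ii) says that one layer has influence of order $1/m$ on every parameter outside it. It also gives, for any scalars $z_e$,
$$\Big\|\Gamma\sum_ez_e\nabla\theta_e\Big\|_\infty\le C\max_e|z_e|,\qquad |\Gamma_{bb'}|\le \frac{C}{N_b\vee N_{b'}}. \tag{3.2}$$

## 4 Maximum likelihood estimation and inference

Fix $M>4C_1\vee\sqrt d\,C_2$. As in XH, the MLE $\widehat\psi$ is a global maximizer of $\sum_e\ell_e(\theta_e)$ over
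$$\Psi=\Big\{\psi:\ \max_t\big(\|\alpha^{(t)}\|_\infty\vee\|R^{(t)}\|_{\rm F}\big)\vee4\|X\|_{2\to\infty}\le M,\ X^{\mathsf T}X=nI_d,\ X^{\mathsf T}1_n=0\Big\}.$$
Let $W_X$ be an orthogonal matrix that makes $X_0^{\mathsf T}XW_X$ symmetric positive semidefinite. The aligned estimator $\widehat\psi^{\rm a}$ has components $\widehat\alpha^{(t)}$, $\widehat R_{\rm a}^{(t)}=W_{\widehat X}^{\mathsf T}\widehat R^{(t)}W_{\widehat X}$ and $\widehat XW_{\widehat X}$.

### 4.1 Vertex-level limits and the sharp threshold

**Theorem 4.1.** *Under Assumptions 1–2, $W_{\widehat X}^{\mathsf T}\widehat x_i-x_{0i}=O_L\{(mn)^{-1/2}+n^{-1}\}$. If Assumption 3(4) also holds, then*
$$\|\widehat XW_{\widehat X}-X_0\|_{2\to\infty}=\widetilde O_p\Big(\sqrt{\frac{\log n}{mn}}+\frac1n\Big).$$

Let $G_i$ be the principal submatrix of $G$ for vertex $i$. Put $\Sigma_i=D_nG_iD_n$, where $D_n=\operatorname{diag}\{n^{-1/2}I_m,(mn)^{-1/2}I_d\}$. This is the rescaled information about $(\alpha_i,x_i)$ when all other parameters are known. Its eigenvalues lie in $[c,C]$ by Proposition 3.1.

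Call a deterministic array $g=(g_i)_{i\in[n]}$, with $g_i=(g_{\alpha_i},g_{x_i})\in\mathbb R^{m+d}$, *regular* if $\sum_i\|g_i\|_2^2=1$ and $\sum_i\|g_i\|_2=O(1)$. Define $\sigma_g^2=\sum_ig_i^{\mathsf T}\Sigma_i^{-1}g_i$ and
$$T_g(\alpha,X)=\frac1{\sigma_g}\sum_i\big\{\sqrt n\,g_{\alpha_i}^{\mathsf T}(\alpha_i-\alpha_{0i})+\sqrt{mn}\,g_{x_i}^{\mathsf T}(W_X^{\mathsf T}x_i-x_{0i})\big\}.$$
Call a deterministic symmetric $n\times n$ matrix $F$ *regular* if $\|FX_0\|_{\rm F}=1$ and $\sum_{i,j}|F_{ij}|=O(1)$. Then $g(F)_i=(0,X_0^{\mathsf T}F_{\cdot i})$ is regular, and we define
$$T_F(X)=\frac{\sqrt{mn}\,\langle F,XX^{\mathsf T}-X_0X_0^{\mathsf T}\rangle_{\rm F}}{2\sigma_{g(F)}}.$$

**Theorem 4.2.** *Suppose Assumptions 1–2 hold and $m/n\to0$. For all regular $g$ and $F$,*
$$T_g(\widehat\alpha,\widehat X)\overset{\mathcal L}{\to}\mathrm N(0,1),\qquad T_F(\widehat X)\overset{\mathcal L}{\to}\mathrm N(0,1).$$
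*If every $g_{x_i}$ is zero and $\sum_i\|g_i\|_1=O(1)$, the first limit holds without the condition $m/n\to0$.*

This contains both parts of Theorem 4.2 of XH. It also drops their bound on $\|g_i\|_1$, so it covers contrasts between averages of degree effects over large groups of layers.

To see what happens for larger $m$, let $\gamma_e=\mathbb E(\ell_e'\ell_e'')+\frac12\mathbb E\ell_e'''$ and $w_{i+}^{(t)}=\sum_{j\ne i}w_{(t,\{i,j\})}$. Let $v_{1i}$ and $\beta_i$ be the $i$th rows of the $V$-components of
$$\Gamma\sum_e\ell_e'\nabla\theta_e\qquad\text{and}\qquad n\Gamma\sum_{e=(t,\{j,l\})}\gamma_e\Big(\frac1{w_{j+}^{(t)}}+\frac1{w_{l+}^{(t)}}\Big)\nabla\theta_e, \tag{4.1}$$
respectively. By (3.2), $\beta_i=O(1)$.

**Theorem 4.3.** *Suppose Assumptions 1, 2 and 3(5) hold.*

*(i) We have*
$$W_{\widehat X}^{\mathsf T}\widehat x_i-x_{0i}=v_{1i}+\frac{\beta_i}n+O_L\Big(\frac1{n\sqrt m}+\frac1{n^2}\Big).$$
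*If $m=o(n^3)$ and $g$ is regular with $\sum_i\|g_i\|_1=O(1)$, then*
$$T_g(\widehat\alpha,\widehat X)-\sqrt{\frac mn}\,\frac{\sum_ig_{x_i}^{\mathsf T}\beta_i}{\sigma_g}\overset{\mathcal L}{\to}\mathrm N(0,1).$$

*(ii) Take logistic edges, $d=1$, $n$ divisible by four, $\alpha_0=0$, $R_0^{(t)}=\frac52\log3$ and $x_{0i}=\sqrt{2/5}\,s_i$. Here $s_1=1$, and the $s_i$ take each of the values $\pm1,\pm2$ equally often. Then $\beta_1\to\beta_*\approx-0.266$. For the direction $g$ that selects $x_1$, $T_g(\widehat\alpha,\widehat X)\overset{\mathcal L}{\to}\mathrm N(0,1)$ if and only if $m/n\to0$.*

*(iii) For Poisson edges with the log link and Gaussian edges with the identity link, every $\beta_i$ is zero.*

Part (ii) shows that neither the condition of Theorem 4.2 nor the term $1/n$ in Theorem 4.1 can be improved. In the two families of part (iii), the estimated positions need no correction as long as $m=o(n^3)$.

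### 4.2 Simultaneous inference for the interaction matrices

Let $d_r=d(d+1)/2$. Let $\Omega$ be $n^2$ times the submatrix of $\Gamma$ for all $md_r$ interaction coordinates, and let $\bar\Gamma=\sum_i\Gamma_{v_iv_i}$. Put
$$\mu_*=\Gamma\sum_e\Big\{\gamma_e\nabla\theta_e^{\mathsf T}\Gamma\nabla\theta_e-\frac{w_e}2\operatorname{tr}(\nabla^2\theta_e\,\Gamma)\Big\}\nabla\theta_e,\qquad \mathbf b^{(t)}=n(\mu_*)_{S^{(t)}}+\frac12\operatorname{vech}(\bar\Gamma R_0^{(t)}+R_0^{(t)}\bar\Gamma). \tag{4.2}$$
The vector $\mathbf b^{(t)}$ is the bias found by XH, written in our scaling, and $\mu_*$ has the form of Cox and Snell (1968). Let $Z\in\mathbb R^{md_r}$ stack the vectors $n\operatorname{vech}(\widehat R_{\rm a}^{(t)}-R_0^{(t)})-\mathbf b^{(t)}$, and let $Z^*\sim\mathrm N(0,\Omega)$.

**Theorem 4.4.** *Under Assumptions 1, 2 and 3(4), the eigenvalues of $\Omega$ lie in $[c,C]$. Let $h_1,\dots,h_p$ be deterministic vectors with $\|h_l\|_2\ge c$ and $\|h_l\|_1\le C$, where $p$ is at most polynomial in $n$. Then*
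$$\sup_{y\in\mathbb R^p}\big|\mathbb P(h_l^{\mathsf T}Z\le y_l\text{ for all }l)-\mathbb P(h_l^{\mathsf T}Z^*\le y_l\text{ for all }l)\big|\to0.$$

The case $p=1$ and the Cramér–Wold device extend Theorem 4.3 of XH to every polynomial $m$.

### 4.3 Edge jackknife estimator

Fix $k\ge1$. For each $u\in[k]$, assign every element of $\mathcal E$ to one of $u$ folds, uniformly, independently, and independently of the data. Let $\widehat\psi_{u,f}$ maximize over $\Psi$ the log-likelihood of the edges in fold $f$ alone. For a statistic $Y$ computed from these fits, set
$$\mathcal J_kY=\sum_{u=1}^k(-1)^{u-1}\binom ku\frac1u\sum_{f=1}^uY_{u,f}.$$
Let $\widehat\alpha^{[k]}=\mathcal J_k\widehat\alpha$. Let $\widehat X^{[k]}$ be $\sqrt n$ times a matrix of $d$ leading orthonormal eigenvectors of $\mathcal J_k(\widehat X\widehat X^{\mathsf T})$. For $k=1$ this is the MLE up to rotation.

**Theorem 4.5.** *Suppose Assumptions 1, 2 and 3($2k+1$) hold and $m=o(n^{2k-1})$. For all regular $g$ and $F$,*
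$$T_g(\widehat\alpha^{[k]},\widehat X^{[k]})\overset{\mathcal L}{\to}\mathrm N(0,1),\qquad T_F(\widehat X^{[k]})\overset{\mathcal L}{\to}\mathrm N(0,1).$$

Probabilities here include the random partitions. In the families of Remark 1, any $k>(K+1)/2$ gives a centered limit with the oracle variance for all $m\le n^K$. Slow growth of $m$ is therefore not needed for inference.

### 4.4 Plug-in inference and a test of homogeneity

Define $\Sigma_i(\psi)$, $\Omega(\psi)$ and $\mathbf b^{(t)}(\psi)$ by treating $\psi$ as the truth. For $2\le t\le m$, let $L_t$ map a vector in $\mathbb R^{md_r}$ to its $t$th block minus its first block. Let $\widehat z$ stack the vectors $n\operatorname{vech}\widehat R^{(t)}-\mathbf b^{(t)}(\widehat\psi)$, and put
$$\mathcal W_t=\big\|\{L_t\Omega(\widehat\psi)L_t^{\mathsf T}\}^{-1/2}L_t\widehat z\big\|_2^2.$$

**Corollary 4.1.** *(i) Theorems 4.2 and 4.5 hold with $\Sigma_i(\widehat\psi^{\rm a})$ in place of $\Sigma_i$. Theorem 4.4 holds with $\mathbf b^{(t)}(\widehat\psi^{\rm a})$ in place of $\mathbf b^{(t)}$.*

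*(ii) Assume the conditions of Theorem 4.4 and $m\ge2$, and fix $a\in(0,1)$. Reject $R_0^{(1)}=\dots=R_0^{(m)}$ when $\max_t\mathcal W_t>\chi^2_{d_r,1-a/(m-1)}$. This test has asymptotic level at most $a$. Its power tends to one if $n\max_t\|R_0^{(t)}-R_0^{(1)}\|_{\rm F}/\sqrt{\log m}\to\infty$.*

## 5 Discussion

The estimated degree effects shift each estimated position by order $1/n$, and this shift is what restricts the MLE to $m=o(n)$. It can be removed at no cost in asymptotic variance. We prove sharpness only for the general MLE threshold. The ranges $o(n^3)$ for Poisson and Gaussian edges, and $o(n^{2k-1})$ for $k\ge2$, are sufficient conditions. Our results concern dense layers, polynomial $m$ and exact likelihood maximizers. Sparse layers, algorithmic guarantees and the finite-sample behavior of the jackknife are not treated.

---

# Supplementary Material

Section A proves Proposition 3.1 and the stability bound. Section B localizes the maximizer, and Section C expands it. Sections D–G prove the results of Section 4. Section H states the results that we quote. Assumptions 1–2 are in force throughout.

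## A Geometry of the information matrix

### A.1 Proof of Proposition 3.1(i)

The upper bound follows from $w_e\le C$, $\|\nabla\theta_e\|\le C$ and $\sum_e\|y_{B_e}\|^2=\|y\|_\sharp^2$.

For $y=(a,S,V)\in\mathbb T$, the numbers $\nabla\theta_e^{\mathsf T}y$ in layer $t$ are the off-diagonal entries of
$$(a^{(t)}1_n^{\mathsf T}+1_na^{(t)\mathsf T})+X_0S^{(t)}X_0^{\mathsf T}+(VR_0^{(t)}X_0^{\mathsf T}+X_0R_0^{(t)}V^{\mathsf T}).$$
The three summands are orthogonal. The squared Frobenius norm is therefore at least $2n\|a^{(t)}\|^2+n^2\|S^{(t)}\|_{\rm F}^2+2n\|VR_0^{(t)}\|_{\rm F}^2$. By Assumption 2, the sum over $t$ is at least $c\|y\|_\sharp^2$. The diagonal entries contribute only $O(\|y\|_\sharp^2/n)$, and $w_e\ge c$.

For $y$ supported on vertex $i$, use instead
$$\sum_{j=1}^n(a_i^{(t)}+v_i^{\mathsf T}R_0^{(t)}x_{0j})^2=n(a_i^{(t)})^2+n\|R_0^{(t)}v_i\|^2.$$
After summing over $t$, the terms $j=i$ again contribute $O(\|y\|_\sharp^2/n)$. ∎

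### A.2 Stability of the linearized equations

We use four kinds of coordinate blocks $D$:

- all coordinates;
- layer $t$, meaning $(a^{(t)},S^{(t)})$;
- vertex $i$, meaning $((a_i^{(t)})_t,v_i)$;
- the single coordinate $a_i^{(t)}$.

Let $y_D$ be $y$ with the coordinates outside $D$ set to zero. Put $\mathcal E_D=\bigcup_{b\in D}\mathcal E_b$ and $|y|_D=\|y_D\|_\sharp/|\mathcal E_D|^{1/2}$. We denote the four seminorms by $|y|$, $|y|_t$, $|y|_i$ and $|y|_{ti}$. Each $|y|_D^2$ is a weighted sum of the $y_b^2$ with bounded total weight. Each $|y_b|$ is at most $|y|_D$ for some $D$.

**Lemma A.1.** *There is an $\epsilon_0>0$ with the following property. Let $J=\sum_eJ_e$, where $J_e$ is symmetric and supported on $B_e\times B_e$. Suppose that*
$$\|\Lambda^{1/2}(J-G)\Lambda^{1/2}\|_2\le\epsilon_0,\qquad\max_b\operatorname*{ave}_{e\in\mathcal E_b}\|J_e\|_2^2\le C_0.$$
*If $y\in\mathbb T$ and $\Pi\Lambda Jy=\Pi f$, then, with $C$ depending on $C_0$,*
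$$|y|\le C|f|,\quad|y|_t\le C(|f|_t+|f|),\quad|y|_i\le C(|f|_i+|f|),\quad|y|_{ti}\le C(|f|_{ti}+|f|_t+|f|_i+|f|).$$
*In particular, $\|y\|_\infty\le C\|f\|_\infty$.*

**Proof.** For small $\epsilon_0$, Proposition 3.1(i) holds for $J$ as well. Hence $c|y|^2\le y^{\mathsf T}Jy/|\mathcal E|\le|y||f|$, which is the first bound.

Write $\Lambda Jy=f+f'$, where $f'=(I-\Pi)(\Lambda Jy-f)$. The map $I-\Pi$ acts only on $V$, through the matrix $(1_n1_n^{\mathsf T}+X_0X_0^{\mathsf T})/n$, whose entries are $O(1/n)$. Thus $\|f'\|_\infty\le C|\Lambda Jy-f|\le C|f|$.

For any $y,z$ and any block $D$, the Cauchy–Schwarz inequality gives
$$\frac{|y_D^{\mathsf T}Jz_{D^c}|}{|\mathcal E_D|}\le C|y|_D\Big(\operatorname*{ave}_{e\in\mathcal E_D}\|z_{B_e\setminus D}\|^2\Big)^{1/2}. \tag{A.1}$$
If $D$ is a layer, the last average runs over the rows of $V$. If $D$ is vertex $i$, it runs over $(a_j^{(t)},S^{(t)},v_j)$ for all $t$ and $j\ne i$. In both cases it is at most $C|z|^2$. If $D=\{a_i^{(t)}\}$, it is at most $C(|z|_t^2+|z|_i^2+|z|^2)$. Now
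$$c|y|_D^2\le\frac{y_D^{\mathsf T}Jy_D}{|\mathcal E_D|}\le|y|_D\,|f+f'|_D+\frac{|y_D^{\mathsf T}Jy_{D^c}|}{|\mathcal E_D|}.$$
Apply this with (A.1), first to layers and vertices and then to single coordinates. ∎

### A.3 Proof of Proposition 3.1(ii)

Lemma A.1 with $J=G$ gives $\|H\|_\infty\le C$.

Let $f$ be supported on layer $t$, with $\|f\|_\infty\le1$. By part (i), there is a $z$ supported on that layer such that $\Lambda Gz$ agrees with $f$ there, and $|z|_t\le C$. The equation in coordinate $a_i^{(t)}$ gives $|z|_{ti}\le C(1+|z|_t)$, so $\|z\|_\infty\le C$.

The vector $f'=\Lambda Gz-f$ is supported on $V$. For a coordinate $b$ of $V$, only a fraction $1/m$ of $\mathcal E_b$ lies in layer $t$, so $\|f'\|_\infty\le C/m$. Since $z\in\mathbb T$, we have $Hf=z-Hf'$. Hence $|(Hf)_b|\le C/m$ for $b$ outside layer $t$.

It follows that the sum of $|H_{bb'}|$ over $b'$ in layer $t$ is at most $C\lambda_t(b)$. The other $b'$ contribute at most $\|H\|_\infty/m$ to the weighted sum. ∎

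## B Localization of the maximum likelihood estimator

We treat the MLE and the fold estimators together. Fix an integer $u\ge1$. Let the weights $\omega_e$ be independent of each other and of the data, equal to $u$ with probability $1/u$ and to $0$ otherwise. Let $\widehat\psi_\omega$ maximize $\mathcal L_\omega=\sum_e\omega_e\ell_e(\theta_e)$ over $\Psi$. Each $\widehat\psi_{u,f}$ is of this form, and $u=1$ gives the MLE. Put $\Phi(\delta)=\Pi\Lambda\nabla\mathcal L_\omega(\delta)$ and $J(\delta)=-\nabla^2\mathcal L_\omega(\delta)=\sum_eJ_e(\delta)$.

**Proposition B.1.** *There is a $\rho>0$ such that the following hold w.h.p. Lemma A.1 applies to every average of matrices $J(\delta)$ with $\|\delta\|_\infty\le\rho$. There is a $\check\delta\in\mathbb T$ with $\Phi(\check\delta)=0$ and $\|\check\delta\|_\infty\le Cn^{-1/4}$. Every maximizer satisfies $\widehat\psi_\omega^{\rm a}=\psi(\check\delta)$.*

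**Proof.** Steps 3 and 4 follow the strategy of Propositions C.1 and B.1 of XH.

■ **Step 1. A good event.** Let $\chi_e=1+|\ell_e'|$. For $\|\delta\|_\infty\le1$ we have $\|J_e(\delta)\|_2\le C\chi_e$ and $\|J_e(\delta)-J_e(0)\|_2\le C\chi_e\|\delta\|_\infty$. Also, $\mathbb EJ(0)=G$. We claim that w.h.p.:

- (a) $\operatorname{ave}_{e\in\mathcal E_b}\chi_e^2\le C$ for all $b$, and $\|\Phi(0)\|_\infty\le n^{-1/4}$;
- (b) $\|\Lambda^{1/2}\{J(0)-G\}\Lambda^{1/2}\|_2\le n^{-1/4}$;
- (c) in every layer, the symmetric matrices with zero diagonal and entries $\omega_e\ell_e'$ or $\omega_e-1$ have spectral norm at most $n^{3/4}$.

An average of at least $n-1$ independent centered variables with bounded moments is $O_L(n^{-1/2})$. This gives (a).

For (b), let $Y_e=\Lambda^{1/2}\{J_e(0)-\mathbb EJ_e(0)\}\Lambda^{1/2}$, and let $I_{B_e}$ be the coordinate projection onto $B_e$. For $r\ge2$,
$$(\pm Y_e)^r\preceq(C\chi_e)^rn^{-(r-1)}\Lambda I_{B_e},\qquad\sum_e\Lambda I_{B_e}=I.$$
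Lemma H.1, with both parameters $O(1/n)$, bounds the failure probability by a polynomial in $n$ times $e^{-c\sqrt n}$. The same lemma, with variance $O(n)$ and scale $O(1)$, gives (c). We work on this event.

■ **Step 2. A stationary point.** By (a) and (b),
$$\|\Lambda^{1/2}\{J(\delta)-G\}\Lambda^{1/2}\|_2\le n^{-1/4}+C\|\delta\|_\infty.$$
The first assertion follows for small $\rho$, because the hypotheses of Lemma A.1 are convex. In particular, on the ball $\|\delta\|_\infty\le\rho$, the derivative $\Phi'(\delta):\mathbb T\to\mathbb T$ has an inverse that is bounded for $\|\cdot\|_\infty$.

Solve $\dot\delta(s)=-\Phi'(\delta(s))^{-1}\Phi(0)$ with $\delta(0)=0$. The speed is at most $Cn^{-1/4}$, so a solution exists in the ball for $0\le s\le1$. It satisfies $\Phi(\delta(s))=(1-s)\Phi(0)$. Take $\check\delta=\delta(1)$. By the choice of $M$, $\psi(\check\delta)\in\Psi$.

■ **Step 3. Rough consistency.** Let $\widehat\psi$ be an aligned maximizer. Let $\Delta_t$ be the $n\times n$ matrix of differences between its edge parameters and the true ones, with the diagonal given by (1.1). Both $\Delta_t$ and its entrywise square have bounded rank and bounded entries, and hence nuclear norm $O(n)$. From $\mathcal L_\omega(\widehat\psi)\ge\mathcal L_\omega(\psi_0)$ and (c),
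$$c\sum_e\omega_e\Delta_e^2\le\sum_e\omega_e\ell_e'\Delta_e\le Cmn^{7/4},\qquad\Big|\sum_e(\omega_e-1)\Delta_e^2\Big|\le Cmn^{7/4}.$$
Thus $\sum_t\|\Delta_t\|_{\rm F}^2\le Cmn^{7/4}$. Since $\widehat X$ and $X_0$ are centered,
$$\|\Delta_t\|_{\rm F}^2\ge2n\|\widehat\alpha^{(t)}-\alpha_0^{(t)}\|^2+n\|(I-\widehat X\widehat X^{\mathsf T}/n)X_0R_0^{(t)}\|_{\rm F}^2.$$
Sum over $t$ and use Assumption 2. The symmetric matrix $L=X_0^{\mathsf T}\widehat X/n$ then equals $I+O(n^{-1/4})$.

Define $\widehat\delta$ by $a=\widehat\alpha-\alpha_0$, $V=\widehat XL^{-1}-X_0$ and $S^{(t)}=X_0^{\mathsf T}\Delta_tX_0/n^2$. Then $\widehat\delta\in\mathbb T$, $I+V^{\mathsf T}V/n=L^{-2}$ and $\widehat\psi=\psi(\widehat\delta)$. Both $\widehat\delta$ and $\check\delta$ lie in the convex set
$$\mathcal N=\{\delta\in\mathbb T:\|\delta\|_\infty\le C,\ |\delta|\le Cn^{-1/8}\}.$$

■ **Step 4. Strict concavity on $\mathcal N$.** For $\delta\in\mathcal N$ and $y\in\mathbb T$,
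$$\operatorname*{ave}_e[\{\nabla\theta_e(\delta)-\nabla\theta_e\}^{\mathsf T}y]^2\le C|\delta|^2|y|^2,\qquad\operatorname*{ave}_e\{y^{\mathsf T}\nabla^2\theta_e(\delta)y\}^2\le C|y|^4. \tag{B.1}$$
Indeed, each expression is bounded by a sum of products of two factors that depend on different indices among $i,j,t$. The averages over $[n]^2\times[m]$ therefore factorize. Write
$$\frac{y^{\mathsf T}J(\delta)y}{|\mathcal E|}=-\operatorname*{ave}_e\omega_e\ell_e''(\theta_e(\delta))\{\nabla\theta_e(\delta)^{\mathsf T}y\}^2-\operatorname*{ave}_e\omega_e\ell_e'(\theta_e(\delta))\,y^{\mathsf T}\nabla^2\theta_e(\delta)y.$$
In the second average, replacing $\ell_e'(\theta_e(\delta))$ by $\ell_e'$ costs at most $C|\delta||y|^2$, by (B.1). Within a layer, the numbers $y^{\mathsf T}\nabla^2\theta_e(\delta)y$ are entries of a matrix of rank at most $3d$. By (c) and (B.1), what remains is $O(n^{-1/4}|y|^2)$.

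Let $A(y)=\operatorname{ave}_e\omega_e(\nabla\theta_e^{\mathsf T}y)^2$. Using (B.1) in the first average, we obtain, uniformly on $\mathcal N$,
$$cA(y)-o(1)|y|^2\le y^{\mathsf T}J(\delta)y/|\mathcal E|\le CA(y)+o(1)|y|^2.$$
The upper bound at $\delta=0$, together with (b), gives $A(y)\ge c|y|^2$. The lower bound then shows that $\mathcal L_\omega$ is strictly concave on $\mathcal N$. Its unique maximizer there is $\check\delta$, so $\widehat\delta=\check\delta$. ∎

## C Stochastic expansion of arbitrary order

### C.1 Polynomials in the edge noise

Fix $q\ge1$ and suppose Assumption 3($q+2$) holds. For $1\le s\le q+1$, put $\mu_{e,s}=\mathbb E\ell_e^{(s)}$ and $\xi_{e,s}=\omega_e\ell_e^{(s)}-\mu_{e,s}$. A *form* is a homogeneous polynomial in the $\xi_{e,s}$ whose coefficients are deterministic and free of $u$.

Call a probability distribution $\nu$ on $\mathcal E^r$ *diffuse* if its marginals satisfy
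$$\nu(e_1,\dots,e_l)\le\nu(e_1,\dots,e_{l-1})/(n-1)\quad\text{for all }l\le r.$$
For a form $P$ of degree $r$, let $[P]$ be the infimum of those $A$ for which there are a diffuse $\nu$ and a representation
$$P=\sum_{\mathbf e,\mathbf s}c(\mathbf e,\mathbf s)\prod_{l=1}^r\xi_{e_l,s_l},\qquad\sum_{\mathbf s}|c(\mathbf e,\mathbf s)|\le A\,\nu(\mathbf e).$$
For a constant, $[P]=|P|$. Diffuseness is preserved by mixtures, by products, and by first drawing an edge uniformly from a set of at least $n-1$ edges. Hence $[\cdot]$ is a seminorm in each degree, and
$$[PQ]\le[P][Q],\qquad\Big[\operatorname*{ave}_{e\in\mathcal A}\xi_{e,s}P_e\Big]\le\max_{e\in\mathcal A}[P_e]\quad\text{if }|\mathcal A|\ge n-1. \tag{C.1}$$
Let $P|_t$ be the sum of the monomials of $P$ that contain an edge of layer $t$. Put $[P]_2=(\sum_t[P|_t]^2)^{1/2}$. Deleting monomials does not increase $[\cdot]$, and $(PQ)|_t=(P|_t)Q+(P-P|_t)(Q|_t)$. Therefore
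$$[(PQ)|_t]\le[P|_t][Q]+[P][Q|_t]. \tag{C.2}$$

**Lemma C.1.** *Let $P$ be a form of fixed degree $r\ge1$.*

*(i) We have $\mathbb EP=\sum_{j=0}^{r-1}\eta_ju^j$, where $\eta_j$ is free of $u$ and $|\eta_j|\le C[P]n^{-\max(j,\lceil r/2\rceil)}$. If every monomial of $P$ contains some $\xi_{e,1}$, then $\eta_0=0$.*

*(ii) For fixed $u$, $P=O_L([P]n^{-r/2})$ and $P-\mathbb EP=O_L([P]_2n^{-r/2})$.*

**Proof.** Group the sequences $\mathbf e$ by the partition $\pi$ of $[r]$ that records which edges coincide. The mean of a monomial factorizes over the blocks of $\pi$, and it vanishes if some block is a singleton. We may thus assume $r-|\pi|\ge\lceil r/2\rceil$.

Since $\mathbb E\omega_e^j=u^{j-1}$ for $j\ge1$, a block of size $h$ contributes a polynomial in $u$ of degree at most $h-1$, with bounded coefficients. The total degree is at most $r-|\pi|$. A diffuse law gives the pattern $\pi$ probability at most $(n-1)^{-(r-|\pi|)}$, because each repeated position costs a factor $1/(n-1)$. This proves the bound on $\eta_j$.

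A block containing $\xi_{e,1}=\omega_e\ell_e'$ contributes $\mathbb E\{\omega_e\ell_e'\prod_l(\omega_e\ell_e^{(s_l)}-\mu_{e,s_l})\}$. On expanding the product, the term linear in $\omega_e$ is a multiple of $\mathbb E\ell_e'=0$. Every other term carries a positive power of $u$. This proves (i).

Applying (i) to $P^p$ for even $p$ gives the first bound in (ii). For the second, reveal the layers one at a time. The $t$th martingale difference of $P$ equals that of $P|_t$, so its $L^p$ norm is at most $2\|P|_t\|_{L^p}$. Now use the first bound and Lemma H.2. ∎

### C.2 Expansion of the estimator

Call an array $(P_b)$ of forms, indexed by coordinates, *admissible* if $[P_b]\le C$, if $[P_b|_t]\le C\lambda_t(b)$ for all $t$, and if every monomial contains some $\xi_{e,1}$. For a coordinate $b$ of $V$, admissibility gives $[P_b]_2\le Cm^{-1/2}$.

**Proposition C.1.** *Under Assumption 3($q+2$), there are admissible arrays $U_r$ of degrees $r=1,\dots,q$, the same for every $u$, such that, coordinatewise,*
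$$\widehat\psi_\omega^{\rm a}-\psi_0=U_1+\dots+U_q+O_L(n^{-(q+1)/2}),\qquad U_1=\Gamma\sum_e\xi_{e,1}\nabla\theta_e.$$

**Proof.** ■ **Step 1. A formal solution.** In $\Phi(\delta)$, replace $\omega_e\ell_e'(\theta_e(\delta))$ by its Taylor polynomial
$$\sum_{s=0}^q(\mu_{e,s+1}+\xi_{e,s+1})\{\theta_e(\delta)-\theta_{0e}\}^s/s!.$$
The result is
$$\Phi^*(\delta)=\Pi\Big\{\Lambda\sum_e\xi_{e,1}\nabla\theta_e-\Lambda G\delta+Q(\delta,\xi)\Big\}.$$
Each $Q_b$ is a sum of boundedly many terms $\operatorname{ave}_{e\in\mathcal E_b}c_eM_e(\delta)$ or $\operatorname{ave}_{e\in\mathcal E_b}c_e\xi_{e,s}M_e(\delta)$. Here $c_e$ is bounded and deterministic, $M_e$ is a monomial in the coordinates in $B_e$, and the total degree in $(\delta,\xi)$ is at least two.

Put $P_1=U_1=H\Lambda\sum_e\xi_{e,1}\nabla\theta_e$. For $r\ge2$, let $Q_r$ be the part of degree $r$ of $Q(P_1+\dots+P_{r-1},\xi)$, and put $P_r=HQ_r$.

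These arrays are admissible, by induction. By (C.1) and (C.2), a product $P$ of admissible entries with coordinates in $B_e$ satisfies $[P]\le C$. It also satisfies $[P|_t]\le C/m$ unless $e$ lies in layer $t$. By (C.1), these bounds survive averaging over at least $n-1$ edges of one layer, with or without a factor $\xi_{e,s}$. This covers the coordinates of $a$ and $S$. A coordinate of $V$ requires a further average over the $m$ layers, which gives the bound $C/m$ for every $t$. The same argument applies to $\Lambda\sum_e\xi_{e,1}\nabla\theta_e$. Every term of $Q_r$ contains an entry of an earlier array, and hence some $\xi_{e,1}$. Finally, $H$ preserves admissibility by Proposition 3.1(ii).

■ **Step 2. The remainder.** Let $\widetilde\delta=P_1+\dots+P_q\in\mathbb T$. Its coordinates are $O_L(n^{-1/2})$ by Lemma C.1, so $\|\widetilde\delta\|_\infty\le\rho$ w.h.p. The terms of degree at most $q$ in $\Phi^*(\widetilde\delta)$ cancel by construction. The remaining ones are forms with bounded $[\cdot]$, so they are $O_L(n^{-(q+1)/2})$. Before applying $\Pi$, the Taylor error in coordinate $b$ is at most $C\operatorname{ave}_{e\in\mathcal E_b}\|\widetilde\delta_{B_e}\|^{q+1}$. Thus the coordinates of $\Phi(\widetilde\delta)$ are $O_L(n^{-(q+1)/2})$ on an event that holds w.h.p.

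Let $\bar J$ be the average of $J$ over the segment from $\widetilde\delta$ to $\check\delta$. Then $\Pi\Lambda\bar J(\check\delta-\widetilde\delta)=\Phi(\widetilde\delta)$. For a random vector $f$ and $p\ge2$, Minkowski's inequality gives $\||f|_D\|_{L^p}\le C\max_b\|f_b\|_{L^p}$. The four block bounds of Lemma A.1 therefore give, coordinatewise,
$$\check\delta-\widetilde\delta=O_L(n^{-(q+1)/2}).$$
No maximum over random coordinates is taken, so no logarithm is lost.

■ **Step 3. Normalization.** In (3.1), replace $(I+\Xi)^{\pm1/2}$ by Taylor polynomials of degree $q$ in $\Xi=\operatorname{ave}_iv_iv_i^{\mathsf T}=O_L(n^{-1})$. Substitute the expansion of $\check\delta$ and collect terms by degree. The resulting arrays $U_r$ are admissible by (C.1) and (C.2). The discarded terms are $O_L(n^{-(q+1)/2})$ by Hölder's inequality. The exceptional event of Proposition B.1 is negligible, since the coordinates of $\widehat\psi_\omega^{\rm a}$ are bounded. ∎

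### C.3 The quadratic term

Let $u=1$ and $q\ge2$. Write $\dot\theta_e=\nabla\theta_e^{\mathsf T}U_1$. Let $V_1$ be the $V$-component of $U_1$, whose rows are the $v_{1i}$, and let $\Xi_2=V_1^{\mathsf T}V_1/n$. The construction gives
$$Q_2=\Lambda\sum_e\Big[\xi_{e,2}\dot\theta_e\nabla\theta_e+\xi_{e,1}\nabla^2\theta_eU_1-w_e\dot\theta_e\nabla^2\theta_eU_1+\tfrac12\big(\mu_{e,3}\dot\theta_e^2-w_eU_1^{\mathsf T}\nabla^2\theta_eU_1\big)\nabla\theta_e\Big], \tag{C.3}$$
$$U_2=HQ_2+\Big(\big(0,\ \tfrac12\operatorname{vech}(\Xi_2R_0^{(t)}+R_0^{(t)}\Xi_2)\big)_t,\ -\tfrac12X_0\Xi_2\Big). \tag{C.4}$$
We have $\mathbb EU_1U_1^{\mathsf T}=\Gamma$, $\mathbb E\xi_{e,1}U_1=w_e\Gamma\nabla\theta_e$ and $\mathbb E\xi_{e,2}U_1=\mathbb E(\ell_e'\ell_e'')\Gamma\nabla\theta_e$. The second and third terms of (C.3) therefore cancel in mean, and
$$\mathbb EHQ_2=\mu_*,\qquad\mathbb E\Xi_2=\bar\Gamma/n. \tag{C.5}$$

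## D Proofs of Theorems 4.1–4.3

In this section and the next, $u=1$.

### D.1 Proof of Theorem 4.1

The first claim follows from Proposition C.1 with $q=1$ and Lemma C.1(ii).

For the second, take $q=2$ and let $b$ be a coordinate of $V$. Since $[U_{1,b}|_t]\le C/m$, the coefficients of $U_{1,b}$ are $O(1/(mn))$. Their absolute values have a bounded sum. Bernstein's inequality gives $\|V_1\|_{2\to\infty}=\widetilde O_p(\sqrt{\log n/(mn)})$. Moreover, $\mathbb EU_{2,b}=O(1/n)$, and the other terms are $O_L(m^{-1/2}n^{-1}+n^{-3/2})$. ∎

### D.2 Proof of Theorem 4.2

Let $\tau_i$ equal $D_n^{-1}g_i$ on the coordinates of vertex $i$ and zero elsewhere, and let $\tau=\sum_i\tau_i$. Then $\sigma_gT_g=\tau^{\mathsf T}(\widehat\psi^{\rm a}-\psi_0)$. Regularity gives $\|\tau\|_1\le C\sqrt{mn}$ and
$$\sum_b|\tau_b|\lambda_t(b)\le\sqrt n\sum_i|(g_{\alpha_i})_t|+C\sqrt{n/m}.$$
By Minkowski's inequality,
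$$[\tau^{\mathsf T}U_r]\le C\sqrt{mn},\qquad[\tau^{\mathsf T}U_r]_2\le C\sqrt n. \tag{D.1}$$

■ **Step 1. Variance of the linear term.** We show that $\tau^{\mathsf T}\Gamma\tau=\sigma_g^2+O(n^{-1/2})$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\sharp$. Let $z_i=G_i^{-1}\tau_i$, extended by zero, and let $z=\sum_iz_i$. Then $\tau^{\mathsf T}z=\sigma_g^2$, $\|\tau\|_*\le C$ and $\|z_i\|_\sharp\le C\|g_i\|_2$.

The vector $Gz_i-\tau_i$ vanishes on vertex $i$. A vertex block has $|\mathcal E_D|/|\mathcal E|=2/n$, so (A.1) gives $\|Gz_i-\tau_i\|_*\le Cn^{-1/2}\|g_i\|_2$. The formula for $I-\Pi$ gives $\|(I-\Pi)z_i\|_\sharp\le Cn^{-1/2}\|g_i\|_2$. Summing over $i$ yields $\|G\Pi z-\tau\|_*\le Cn^{-1/2}$. Since $\Gamma G\Pi z=\Pi z$, Proposition 3.1(i) gives $\|\Gamma\tau-z\|_\sharp\le Cn^{-1/2}$. The claim follows.

■ **Step 2. Normality of the linear term.** We have $\tau^{\mathsf T}U_1=\sum_ec_e\ell_e'$, with variance $\tau^{\mathsf T}\Gamma\tau$. By (D.1), $\max_e|c_e|\le[\tau^{\mathsf T}U_1]_2/(n-1)\le Cn^{-1/2}$. Lyapunov's theorem gives, for every polynomial $m$,
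$$\tau^{\mathsf T}U_1/\sigma_g\overset{\mathcal L}{\to}\mathrm N(0,1). \tag{D.2}$$

■ **Step 3. Completing the proof.** Proposition C.1 with $q=1$ requires only three derivatives. It gives $\sigma_gT_g=\tau^{\mathsf T}U_1+O_L(\|\tau\|_1/n)$. The remainder is $O_L(\sqrt{m/n})$ in general. It is $O_L(n^{-1/2})$ for the directions in the last sentence of the theorem.

Finally, let $\epsilon_i=W_{\widehat X}^{\mathsf T}\widehat x_i-x_{0i}=O_L((mn)^{-1/2})$. Then
$$T_F-T_{g(F)}=\frac{\sqrt{mn}}{2\sigma_{g(F)}}\sum_{i,j}F_{ij}\epsilon_i^{\mathsf T}\epsilon_j=O_L((mn)^{-1/2}), \tag{D.3}$$
which gives the second limit. ∎

### D.3 Proof of Theorem 4.3

■ **Part (i).** Take $q=3$. On the coordinates of $V$, Lemma C.1 gives $\mathbb EU_3=O(n^{-2})$ and $U_r-\mathbb EU_r=O_L(m^{-1/2}n^{-1})$ for $r=2,3$. It remains to evaluate $\mathbb EU_2$.

Every nonzero entry of $\nabla^2\theta_e$ involves a coordinate of $V$. By (3.2), both $\operatorname{tr}(\nabla^2\theta_e\Gamma)$ and $\bar\Gamma/n$ are $O(1/(mn))$.

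For $e=(t,\{i,j\})$, let $z\in\mathbb T$ have entries $1/w_{i+}^{(t)}$ at $a_i^{(t)}$ and $1/w_{j+}^{(t)}$ at $a_j^{(t)}$, and zero elsewhere. The vector $\nabla\theta_e-Gz$ has entries $O(1/n)$ on $a$, and $O(1)$ on $S$ and $V$. Since $\Gamma\nabla\theta_e-z=H\Lambda(\nabla\theta_e-Gz)$,
$$\nabla\theta_e^{\mathsf T}\Gamma\nabla\theta_e=\frac1{w_{i+}^{(t)}}+\frac1{w_{j+}^{(t)}}+O\Big(\frac1{n^2}+\frac1{mn}\Big).$$
Insert this in (4.2), and use (3.2), (C.4) and (C.5). This proves the expansion. For the limit law, combine it with (D.2) and with the expansion of order $q=1$ for the degree effects. The total remainder is $O_L(n^{-1/2}+\sqrt{m/n^3})$.

■ **Part (ii).** Here $\theta_{0ij}^{(t)}=s_is_j\log3$ and $\gamma_e=w_e(p_e-\frac12)$, where $p_e$ is the edge probability. For $h,l\in\{1,2\}$, put
$$p_{hl}=\frac{3^{hl}}{1+3^{hl}},\quad w_{hl}=p_{hl}(1-p_{hl}),\quad\bar w_h=\frac{w_{h1}+w_{h2}}2,\quad\phi_{hl}=\frac{p_{hl}-1/2}{hl}\Big(\frac1{\bar w_h}+\frac1{\bar w_l}\Big).$$
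Then $(w_{11},w_{12},w_{22})=(3/16,\,9/100,\,81/6724)$ and $(\phi_{11},\phi_{12},\phi_{22})\approx(3.6036,\,5.3612,\,4.7802)$. If $|s_i|=h$ and $|s_j|=l$, then
$$n\gamma_e\big(1/w_{i+}^{(t)}+1/w_{j+}^{(t)}\big)=w_{hl}s_is_j\phi_{hl}+O(1/n).$$
Let $(\zeta_1,\zeta_2)$ solve
$$\sum_{l=1}^2l^2w_{hl}(\phi_{hl}-\zeta_h-\zeta_l)=0,\qquad h=1,2. \tag{D.4}$$
Numerically, these equations read $0.735\zeta_1+0.36\zeta_2=2.60572$ and $0.09\zeta_1+0.186371\zeta_2=0.71285$. Thus $(\zeta_1,\zeta_2)\approx(2.190,\,2.767)$.

Put $\bar\zeta=(\zeta_1+4\zeta_2)/5$. Define $z$ by $a=0$, $S^{(t)}=5\bar\zeta$ and $v_i=x_{0i}(\zeta_{|s_i|}-\bar\zeta)/\log3$. Then $z\in\mathbb T$ and $\nabla\theta_e^{\mathsf T}z=s_is_j(\zeta_h+\zeta_l)$.

Let $r_{ij}=w_{hl}s_is_j(\phi_{hl}-\zeta_h-\zeta_l)$. Sign symmetry gives $\sum_{j=1}^nr_{ij}=0$, and (D.4) gives $\sum_{j=1}^nr_{ij}s_j=0$. The coordinates of $\Lambda\sum_er_e\nabla\theta_e$ are formed from these sums, divided by $n-1$, with the terms $j=i$ omitted. They are therefore $O(1/n)$. Since $\|H\|_\infty\le C$, the second vector in (4.1) equals $z+O(1/n)$. Hence
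$$\beta_1\to\beta_*=\frac45\sqrt{\frac25}\,\frac{\zeta_1-\zeta_2}{\log3}\approx-0.266.$$
By part (i), for every polynomial $m$,
$$\sigma_gT_g=\tau^{\mathsf T}U_1+\sqrt{m/n}\,\{\beta_*+o_p(1)\}+o_p(1).$$
The equivalence follows from (D.2) and $\sigma_g\in[c,C]$.

■ **Part (iii).** In these families $\gamma_e=\kappa w_e$, with $\kappa=-1/2$ for Poisson edges and $\kappa=0$ for Gaussian edges. The second vector in (4.1) is then $\Gamma Gz=z$, where $z$ has $a_i^{(t)}=\kappa n/w_{i+}^{(t)}$, $S=0$ and $V=0$. ∎

## E Proof of Theorem 4.4

The eigenvalue bounds follow from Proposition 3.1(i), because $\mathbb T$ does not constrain the interaction coordinates.

■ **Step 1. Effect of one edge.** Let $\|y\|_\diamond=|y|+\max_t|y|_t$. This norm dominates every interaction coordinate, and $\|Hf\|_\diamond\le C\|f\|_\diamond$ by Lemma A.1. If $f$ is supported on $B_e$, then
$$\|\Lambda f\|_\infty\le Cn^{-1}\|f\|_\infty,\qquad\|\Lambda f\|_\diamond\le Cn^{-3/2}\|f\|_\infty. \tag{E.1}$$
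Thus $y_e=\Gamma\nabla\theta_e$, the coefficient of $\xi_{e,1}$ in $U_1$, satisfies $\|y_e\|_\infty\le C/n$ and $\|y_e\|_\diamond\le Cn^{-3/2}$.

■ **Step 2. Concentration of the quadratic term.** Fix a monomial $\xi_{e,s}\xi_{e',s'}$ and consider its coefficient vector in (C.3). The first two terms contribute $\diamond$-norm $O(n^{-5/2})$, by (E.1). The other terms contribute, in coordinate $b$, at most
$$C\|y_{e'}\|_\infty\operatorname*{ave}_{e''\in\mathcal E_b}\|(y_e)_{B_{e''}}\|.$$
By Jensen's inequality, this vector has $\diamond$-norm at most $C\|y_{e'}\|_\infty\|y_e\|_\diamond=O(n^{-5/2})$. The coefficient of the monomial in $\Xi_2$ is $O(|y_e||y_{e'}|)=O(n^{-3})$.

So, for an interaction coordinate $b$, every coefficient of $U_{2,b}$ is $O(n^{-5/2})$. The absolute values of the coefficients sum to at most $[U_{2,b}]\le C$, so their squares sum to $O(n^{-5/2})$.

Now reveal the edges one at a time. Each martingale difference of $U_{2,b}$ consists of a centered term in the current edge, and of variables of that edge multiplied by linear forms in earlier edges. Two applications of Lemma H.2 give $U_{2,b}-\mathbb EU_{2,b}=O_L(n^{-5/4})$.

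■ **Step 3. Gaussian approximation.** By (C.4) and (C.5), the $t$th interaction block of $n\mathbb EU_2$ is $\mathbf b^{(t)}$. Proposition C.1 with $q=2$ gives
$$h_l^{\mathsf T}Z=\sum_ec_{le}\ell_e'+O_L(n^{-1/4}),\qquad|c_{le}|\le Cn^{-1/2}.$$
The linear terms have covariances $h_l^{\mathsf T}\Omega h_{l'}$. Lemma H.3 applies to them with $\epsilon=Cn^{-1/2}$; if $p<3$, repeat a vector. The largest remainder is $\widetilde O_p(n^{-1/5})$, which is negligible by the last assertion of that lemma. ∎

## F Asymptotic normality of the edge jackknife estimator

**Proof of Theorem 4.5.** Take $q=2k-1$.

■ **Step 1. Extrapolation.** Consider a scalar statistic of $\widehat\psi_\omega$ with an expansion $Y=P_1+\dots+P_q+O_L(An^{-k})$ into forms of degrees $1,\dots,q$. Suppose that $[P_r]\le CA$, that $[P_r]_2\le CB$, and that every monomial contains some $\xi_{e,1}$. We claim that
$$\mathcal J_kY=P_1^{\rm full}+O_L(An^{-k}+B/n), \tag{F.1}$$
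where $P_1^{\rm full}$ is $P_1$ evaluated with all $\omega_e=1$.

The sum $\sum_{u=1}^k(-1)^{u-1}\binom kuu^j$ equals $1$ for $j=0$ and $0$ for $1\le j<k$. The weights of an edge average to one over the folds of a partition, so $\mathcal J_kP_1=P_1^{\rm full}$. For $r\ge2$, Lemma C.1(i) shows that $\mathbb EP_r$ is a polynomial in $u$ without constant term. The operator $\mathcal J_k$ removes its powers below $k$, and its other coefficients are $O(An^{-k})$. In each fold, $P_r-\mathbb EP_r=O_L(B/n)$. Minkowski's inequality gives (F.1), without any independence between folds.

Apply (F.1) to the degree-effect part of $\tau^{\mathsf T}(\widehat\psi_\omega^{\rm a}-\psi_0)$, with $A=\sqrt{mn}$ and $B=\sqrt n$ as in (D.1). The remainder is $O_L(\sqrt{m/n^{2k-1}}+n^{-1/2})$.

■ **Step 2. The positions.** By Proposition C.1, (C.1) and (C.2), each entry of $\widehat X_\omega\widehat X_\omega^{\mathsf T}-X_0X_0^{\mathsf T}$ has such an expansion with $A=1$ and $B=m^{-1/2}$. Put $r_n=n^{-k}+m^{-1/2}n^{-1}$, which is $o((mn)^{-1/2})$. Entrywise,
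$$\mathcal J_k(\widehat X\widehat X^{\mathsf T})=X_0X_0^{\mathsf T}+V_1X_0^{\mathsf T}+X_0V_1^{\mathsf T}+O_L(r_n).$$
Let $X_1=(X_0+V_1)(I+\Xi_2)^{-1/2}$, so that $X_1^{\mathsf T}X_1=nI$. Since $v_{1i}=O_L((mn)^{-1/2})$, the matrix above equals $X_1X_1^{\mathsf T}+E$ with $E_{ij}=O_L(r_n)$. Hence $\zeta=\|E\|_{\rm F}/n=O_L(r_n)$, and $\zeta\le1/4$ w.h.p.

By Lemma H.4, some rotation $\bar X$ of $\widehat X^{[k]}$ satisfies $\|\bar X-X_1\|_{\rm F}\le C\sqrt n\,\zeta$. The eigenvector equation reads
$$\bar XL=X_1(X_1^{\mathsf T}\bar X/n)+E\bar X/n,$$
where $\|L-I\|_2\le\zeta$ by Weyl's inequality. Consequently,
$$\|\bar x_i-x_{1i}\|\le C\big(\zeta\|x_{1i}\|+n^{-1/2}\|E_{i\cdot}\|\big)=O_L(r_n).$$
Also, $X_0^{\mathsf T}\bar X/n=(I+\Xi_2)^{-1/2}+O(\zeta)=I+O_L(r_n)$. The polar factor is Lipschitz near $I$, so $W_{\bar X}=I+O_L(r_n)$. We conclude that
$$W_{\widehat X^{[k]}}^{\mathsf T}\widehat x_i^{[k]}-x_{0i}=v_{1i}+O_L(r_n).$$
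With Step 1, this gives $\sigma_gT_g=\tau^{\mathsf T}U_1^{\rm full}+o_p(1)$. The two limits follow from (D.2) and the identity in (D.3). ∎

## G Plug-in inference

**Proof of Corollary 4.1.** ■ **Part (i).** Let $\varepsilon=\|\widehat\psi^{\rm a}-\psi_0\|_\infty$, which is at most $Cn^{-1/4}$ w.h.p. We track the effect of replacing $\psi_0$ by $\widehat\psi^{\rm a}$.

By Lemma H.5, each $w_e$ changes by $O(\varepsilon)$, and so does each $\gamma_e$ under Assumption 3(4). The same is true of $\nabla\theta_e$ and $\nabla^2\theta_e$. Hence $\Lambda^{1/2}G\Lambda^{1/2}$ and every $\Sigma_i$ change by $O(\varepsilon)$ in spectral norm. Slutsky's theorem gives the assertion about vertex parameters.

Both $\Lambda G$ and $\Pi$ change by $O(\varepsilon)$ in $\|\cdot\|_\infty$. The matrix $\Pi\Lambda G\Pi+I-\Pi$ has the inverse $H+I-\Pi$, which is bounded in that norm. A Neumann series shows that $H$ changes by $O(\varepsilon)$. The same then holds for the entries of $n\Gamma=nH\Lambda$, which are bounded, and for the symmetric matrix $\Omega$ in spectral norm.

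By (4.2), $\mathbf b^{(t)}$ is built from these bounded quantities by finitely many products and averages and one application of $H$. It therefore changes by $O(\varepsilon)$, uniformly in $t$. This change is absorbed in Step 3 of Section E.

■ **Part (ii).** A rotation of the latent space is an invertible linear map of $\psi$. It preserves every $\theta_e$ and carries the corresponding spaces $\mathbb T$ onto each other. Thus $\Omega$ and $\mathbf b^{(t)}$ are equivariant and $\mathcal W_t$ is invariant, so we may compute $\mathcal W_t$ at $\widehat\psi^{\rm a}$.

The coordinates of $Z$ are $O_L(1)$. Under the null hypothesis, the bounds of part (i) give
$$\max_t\mathcal W_t^{1/2}=\max_{t,y}\,y^{\mathsf T}(L_t\Omega L_t^{\mathsf T})^{-1/2}L_tZ+\widetilde O_p(n^{-1/5}),$$
where $y$ ranges over a $1/n$-net of the unit sphere, of polynomial size. By Theorem 4.4 and Lemma H.3, we may replace $Z$ by $Z^*$ and drop the remainder. The Gaussian maximum is at most a maximum of $m-1$ variables, each with law $\chi_{d_r}$. A union bound gives the level.

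For the power, note that $\mathcal W_t^{1/2}\ge cn\|R_0^{(t)}-R_0^{(1)}\|_{\rm F}-O_p(1)$ at the $t$ that maximizes this norm, while the critical value is $O(\log m)$. ∎

## H Technical lemmas

**Lemma H.1** (Tropp, 2012, Theorem 6.2). *Let $Y_e$ be independent centered symmetric $p\times p$ matrices with $\mathbb EY_e^r\preceq\frac{r!}2R^{r-2}A_e^2$ for all $r\ge2$. With $s^2=\|\sum_eA_e^2\|_2$,*
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_eY_e\Big)\ge x\Big\}\le p\exp\{-x^2/(2s^2+2Rx)\},\qquad x\ge0.$$

**Lemma H.2** (Burkholder, 1973, combined with Minkowski's inequality). *For martingale differences $Y_j$ and $p\ge2$, $\|\sum_jY_j\|_{L^p}^2\le C_p\sum_j\|Y_j\|_{L^p}^2$.*

**Lemma H.3** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1 and Lemma A.1, rescaled). *Let $Y_1,\dots,Y_N$ be independent centered vectors in $\mathbb R^p$, with $p\ge3$ and $N\ge4$, and let $\epsilon\ge N^{-1/2}$. Suppose that for every $l$ we have $\sum_e\mathbb EY_{el}^2\ge c$, $\max_e\|Y_{el}\|_{\psi_1}\le\epsilon$, and $\sum_e\mathbb E|Y_{el}|^{2+j}\le\epsilon^j$ for $j=1,2$. Let $Y^*$ be centered Gaussian with the covariance of $\sum_eY_e$. Then the probabilities that $\sum_eY_e$ and $Y^*$ lie in any given rectangle differ by at most $C\{\epsilon^2\log^7(pN)\}^{1/6}$. Moreover, $\mathbb P(Y^*\le y+\eta1_p)-\mathbb P(Y^*\le y)\le C\eta\sqrt{\log p}$ for all $y$ and all $\eta>0$.*

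**Lemma H.4** (Davis–Kahan; Yu, Wang and Samworth, 2015, Theorem 2). *Let $U$ have $d$ orthonormal columns and let $E$ be symmetric. Let $\widehat U$ consist of $d$ leading orthonormal eigenvectors of $UU^{\mathsf T}+E$. Then $\|\widehat UO-U\|_{\rm F}\le2^{3/2}\|E\|_{\rm F}$ for some orthogonal $O$.*

**Lemma H.5** (XH, Lemma F.1). *For $|\theta-\theta_{0e}|\le c$, the moments $\mathbb E_\theta\ell''(\theta;A)$ and $\mathbb E_\theta\{\ell'(\theta;A)\ell''(\theta;A)\}$ differ from their values at $\theta_{0e}$ by at most $C|\theta-\theta_{0e}|$. Under Assumption 3(4), the same holds for $\mathbb E_\theta\ell'''(\theta;A)$.*

The proof of the last lemma concerns a single edge. It uses only the derivative bounds and the tail bound on the score, so it applies under our Assumption 2.
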